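# Adapting to an unknown noise-stable informative design when the dimension is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under informative Poisson sampling with a fixed number of covariates, the efficiency bound of Morikawa, Terada and Kim shows that ignorance of the weight model has a price. We show that this price can vanish when the number $p$ of covariates is proportional to the number $N$ of units. The benchmark is an oracle who knows the joint law of covariates, outcomes and weights up to a rotation, or up to a permutation, of the covariates. We construct one estimator, with no parametric model for outcomes or weights, whose excess population risk is at most that of the oracle using $N-o(N)$ units, plus a uniform $o(1)$ term. The joint density must be uniformly square integrable and noise stable relative to a Gaussian or product reference law, and the weighted loss must have bounded second moments. For permutations, each covariate must also have influence $O(1/p)$. These conditions allow weight models with far more parameters than observations. The stability condition cannot simply be dropped. We do not claim that the estimator can be computed in polynomial time.

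*MSC subject classifications:* Primary 62D05; secondary 62C20, 62G20.

*Keywords and phrases:* adaptive estimation, equivariance, informative sampling, proportional asymptotics, weight model.

## 1. Introduction

Survey data are often used to fit a regression for the population that generated them. The design is informative if the inclusion probabilities remain related to the outcome given the covariates. The analyst then has two classical options. Weighting the estimating equations (Binder, 1983) needs no model for selection, but can be inefficient. Maximizing a conditional likelihood (Pfeffermann and Sverchkov, 1999) is more efficient, but is biased if the selection model is wrong.

Modified and smoothed weights narrow this gap (Beaumont, 2008; Kim and Skinner, 2013). Morikawa, Terada and Kim (2025) determined how far it can be narrowed. They treated the weight $W$ as a random variable with an unrestricted conditional law and derived the semiparametric efficiency bound. For an outcome model, their bound is governed by $1/E(W\mid x,y)$. This is smaller than the selection probability $E(W^{-1}\mid x,y)$ that governs the conditional likelihood. In fixed dimension, therefore, a regular estimator cannot in general have both the robustness of the first option and the efficiency of the second.

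Later work remains within this trade-off. Morikawa, Kim and Chang (2026) give one Bayesian procedure for each side of it. Chiba and Morikawa (2026) obtain efficiency bounds for dependent but noninformative designs. Studies of surveys with many covariates have mainly concerned model-assisted estimation of totals (Dagdoug, Goga and Haziza, 2020; Bouhadra and Dagdoug, 2026).

This article asks whether the trade-off persists when the number of covariates is proportional to the sample size. One might expect it to worsen, since a general weight model can then no longer be estimated. Under the conditions of §2.3, it disappears. These conditions require covariates close in $\chi^2$ divergence to a Gaussian or product law, a noise-stable joint density and a square-integrable weighted loss. In the permutation case they also require small influences.

There are three contributions. First, we take as the efficiency bound the risk of an oracle who knows the whole data-generating law up to a symmetry of the covariates. We prove that the likelihood of every such oracle is within $o(N)$, in Kullback–Leibler divergence, of a single finite mixture of simple models (Theorem 3.1). Second, we use this mixture to construct one estimator that attains the bound uniformly, up to an additive $o(1)$ term and a vanishing fraction of the sample (Theorem 4.1). In the same sense, it is minimax in every invariant submodel at once, including submodels that specify the selection mechanism correctly. Third, we show that weights on $o(N)$ units suffice to match an oracle who uses the remaining, unweighted, records. We also treat an unknown covariance matrix for bounded losses, and show that the result fails without stability.

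Competing with an equivariant oracle is the theme of compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009) and of instance-optimal estimation of discrete laws (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016). Green and Strawderman (1991) showed that a biased and an unbiased estimator can be combined adaptively in high dimension. Optimal risks in proportional dimension are known for generalized linear models with a known link and prior (Barbier et al., 2019). Choosing among a few candidates by weighted validation is routine. The difficulty here is to compete with all equivariant procedures, over a class of designs with far more parameters than there are observations.

The proofs borrow several tools. These are the sequential mixture argument of Yang and Barron (1999), the gradient outer product (Hristache et al., 2001), and an information inequality (Russo and Zou, 2016; Xu and Raginsky, 2017). Splitting a function into structured and pseudorandom parts follows the regularity method (Frieze and Kannan, 1999; De and Servedio, 2014). To our knowledge, Lemma A.1 and its consequences are new.

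## 2. Basic setup

### 2.1. Notation

Let $(X_i,Y_i,W_i,\delta_i)$, $i=1,\dots,N$, be independent and identically distributed, with $X_i\in\mathbb R^p$, $W_i\ge1$ and
$$P(\delta_i=1\mid X_i,Y_i,W_i)=1/W_i .$$
The vector $Y_i$ has fixed dimension. Besides the outcome, it may contain a few distinguished covariates, such as a treatment or a stratum. Write $O_i=(\delta_i,\delta_iY_i,\delta_iW_i)$. Throughout,
$$N/p\to\alpha\in(0,\infty).$$

The analyst sees a record $Z_i$ for each unit. In *Setting 1*, $Z_i=(X_i,O_i)$. In *Setting 2*, $Z_i=(\delta_iX_i,O_i)$. More generally, we allow
$$Z_i=\big(c_i(O_i)X_i,\ \varphi_i(O_i)\big), \tag{2.1}$$
where $c_i\in\{0,1\}$ and $\varphi_i$ are known measurable maps.

The target is defined by a loss $\ell(\theta;x,y)$ that is continuous in $\theta$ on a Borel subset $\Theta$ of a Euclidean space. Put
$$L_\theta(X,O)=\delta W\ell(\theta;X,Y).$$
Since $E(\delta W\mid X,Y)=1$, the mean of $L_\theta$ is the population risk $E\ell(\theta;X,Y)$. If $(X,O)$ has density $\kappa$, the excess risk of $\theta$ is
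$$r(\theta,\kappa)=E_\kappa L_\theta-\inf_{\theta'\in\Theta}E_\kappa L_{\theta'} .$$
For a possibly randomized estimator $T$, we write $r(T,\kappa)$ for its expected excess risk.

With squared loss and $E(XX^\top)=I$, this is the mean squared error for the population least squares coefficient, provided that $\Theta$ contains that coefficient. With the negative log-likelihood of a correct outcome model, it is the Kullback–Leibler risk.

### 2.2. Weighting and conditional likelihood

Define
$$\pi(x,y)=E(W^{-1}\mid x,y),\qquad \bar\pi(x,y)=1/E(W\mid x,y).$$
The conditional likelihood uses $\pi$. For an outcome model in fixed dimension, Morikawa, Terada and Kim (2025, Theorem 3.1) show that the efficient score has the form $\delta WD+(1-\delta W)C$. The functions $D$ and $C$ depend on the design only through $\bar\pi$, and so does the variance of this score.

Their bound is thus the one that would hold if the weights were fixed at $1/\bar\pi$. By Jensen's inequality $\bar\pi\le\pi$, with equality only if $W$ is a function of $(X,Y)$.

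### 2.3. Symmetries and regularity conditions

Let $\lambda$ be a law on $\mathbb R$ with all moments, and let $\mu$ be a law for $O$. Neither depends on $p$. All densities and $L^2$ norms refer to $\nu=\lambda^{\otimes p}\otimes\mu$. We consider two groups $G$ acting on $x$.

- **Case R.** $\lambda=N(0,1)$, and $G$ is the orthogonal group.
- **Case P.** $\lambda$ is arbitrary, and $G$ is the group of coordinate permutations.

We assume that $G$ also acts continuously on $\Theta$, with $\ell(g\theta;gx,y)=\ell(\theta;x,y)$. This holds for a loss that depends on $x$ through a linear predictor whose coefficient ranges over a centered ball. Write $f^g(x,o)=f(gx,o)$.

Fix finite-dimensional spaces $\mathcal E_1\subset\mathcal E_2\subset\cdots\subset L^2(\mu)$. Let $\mathcal V_D$ be the tensor product of $\mathcal E_D$ with the polynomials in $x$ of total degree at most $D$. Let $\Pi_D$ be the orthogonal projection onto $\mathcal V_D$. For $J\subset\{1,\dots,p\}$, let $E_J$ integrate out the coordinates in $J$ under $\lambda$. The influence of coordinate $j$ on $f$ is $\mathrm{Inf}_j(f)=\|f-E_{\{j\}}f\|^2$.

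The model $\mathcal K=\mathcal K_p$ is any set of densities satisfying the following conditions. The constant $B$ and the sequence $\omega(D)\to0$ do not depend on $p$.

- **C1 (stability).** For all $\kappa\in\mathcal K$ and all $D$, we have $\|\kappa\|\le B$ and $\|\kappa-\Pi_D\kappa\|\le\omega(D)$.
- **C2 (Case P only).** For all $\kappa\in\mathcal K$ and all $j$, we have $\mathrm{Inf}_j(\kappa)\le B^2/p$.
- **C3 (moments).** For all $\theta\in\Theta$ and all $\kappa\in\mathcal K\cup\{1\}$, we have $\int L_\theta^2\,\kappa\,d\nu\le B^2$.

These conditions are preserved by $G$, so we take $\mathcal K$ to be $G$-invariant. It may be the set of all densities satisfying them.

Condition C1 is the usual low-degree form of noise stability. It requires neither sparsity nor an index structure. It does exclude continuously distributed weights that are exact functions of $(X,Y)$. Appendix B gives simple sufficient conditions, and §5 gives examples.

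## 3. Efficiency bound

For $n\le N$, define
$$R_n(\kappa)=\inf_T\int_G r(T,\kappa^g)\,dg, \tag{3.1}$$
where $dg$ is Haar probability measure and $T$ uses the first $n$ records. An estimator is *equivariant* if applying $g$ to all covariate vectors transforms its conditional distribution by $g$.

**Lemma 3.1.** *The quantity $R_n(\kappa)$ equals the minimax risk over $\{\kappa^g:g\in G\}$. It also equals the infimum of $r(T,\kappa)$ over all equivariant estimators based on $n$ records.*

Thus $R_n(\kappa)$ is a lower bound for the minimax risk in every invariant model that contains $\kappa$. The oracle in (3.1) knows the outcome law, the selection mechanism and the relation between them. It lacks only the orientation of the covariates in Case R, and only their labels in Case P.

In Case P, the bound applies to every $\Theta$-valued procedure that treats the covariates symmetrically. This includes weighted and unweighted lasso or ridge estimators, conditional likelihood estimators, and estimators with weights smoothed by a radial kernel. Their tuning may depend on the true $\kappa$.

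**Corollary 3.1.** *Consider Setting 1 or 2, and suppose that $W$ is independent of $X$ given $Y$. Then $R_n(\kappa)$ equals the bound (3.1) for the same population sampled with the known inclusion probability $\pi(y)=E(W^{-1}\mid y)$.*

For these designs the benchmark is governed by $\pi$ rather than $\bar\pi$. In fixed dimension, a regular estimator could not in general reach it. The next theorem is the reason that it can be reached here.

We need a family of large subgroups. In Case R, a subgroup has *type $k$* if it consists of all rotations of determinant one that fix some $k$-dimensional subspace pointwise. In Case P, it has type $k$ if it consists of all permutations that preserve each block of some partition into at most $k$ blocks.

For a subgroup $H$, write $f_H=\int_H f^h\,dh$. In Case R, $f_H$ depends on $x$ only through $k$ linear forms and $\|x\|$. In Case P, it is symmetric within blocks.

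Let $P_\kappa^N$ be the law of $N$ independent pairs $(X_i,O_i)$ with density $\kappa$, and put
$$Q_\kappa=\int_G P_{\kappa^g}^N\,dg .$$

**Theorem 3.1.** *Assume C1, and also C2 in Case P. For every $\tau\in(0,1)$ there are constants $k$ and $c$ such that, for all sufficiently large $p$, there are densities $\kappa_1,\dots,\kappa_M$, with $M\le p^c$, for which*
$$\sup_{\kappa\in\mathcal K}\ \min_{j\le M}\ \mathrm{KL}(Q_\kappa\,\|\,Q_{\kappa_j})\le (B+4)^2\tau N. \tag{3.2}$$
*Each $\kappa_j$ has the form $(1-\tau)\kappa^*_H+\tau$, where $\kappa^*\in\mathcal K$ and $H$ has type $k$.*

The intuition is that $N$ observations carry only $O(p)$ nats of information about $g$, while locating one direction in $\mathbb R^p$ costs order $p$ nats. Even the oracle can therefore use only boundedly many directions of the weight model. The rest of that model need not be small, but it acts as noise for the oracle and the analyst alike.

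Put $\bar Q=M^{-1}\sum_jQ_{\kappa_j}$. Then $\mathrm{KL}(Q_\kappa\|\bar Q)\le\min_j\mathrm{KL}(Q_\kappa\|Q_{\kappa_j})+\log M$. Letting $\tau$ decrease sufficiently slowly with $p$ gives lists, depending only on $\mathcal K$, for which
$$\Delta_N:=N^{-1}\sup_{\kappa\in\mathcal K}\mathrm{KL}(Q_\kappa\,\|\,\bar Q)\longrightarrow0. \tag{3.3}$$

## 4. Adaptive estimation

### 4.1. The estimator

Choose positive integers $m=m_N$ such that
$$m/N\to0,\qquad N\Delta_N/m\to0. \tag{4.1}$$
This is possible by (3.3). The estimator is constructed in three steps.

1. Draw $n$ uniformly from $\{N-m,\dots,N-1\}$.
2. Give $(j,g)$ the uniform prior on $\{1,\dots,M\}\times G$. Let $\hat\kappa_n$ be the posterior mean of $\kappa_j^g$ given $Z_1,\dots,Z_n$.
3. Let $T_n$ minimize $\int L_\theta\,\hat\kappa_n\,d\nu$ over $\Theta$ to within $1/N$.

To make the result exactly equivariant, draw an independent Haar element $g_0$. Apply these steps to the covariates transformed by $g_0^{-1}$, and transform the output by $g_0$. Call the result $\hat\theta$.

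Step 2 is unweighted and treats $W$ as one more response. The weights act as weights only in Step 3, where they turn the predictive law of a record into a population risk. None of the working models $\kappa_j$ is assumed to be correct.

**Theorem 4.1.** *Assume C1 and C3, and also C2 in Case P. Consider Setting 1 or 2 or, more generally, any records (2.1) such that each of the last $m$ records determines $L_\theta(X_i,O_i)$. Then, for every $\kappa\in\mathcal K$,*
$$R_N(\kappa)\ \le\ r(\hat\theta,\kappa)\ \le\ R_{N-m}(\kappa)+\epsilon_N, \tag{4.2}$$
*where*
$$\epsilon_N=4B\sqrt{N\Delta_N/m}+1/N\longrightarrow0 .$$
*Consequently, for every $G$-invariant submodel $\mathcal K'\subset\mathcal K$,*
$$\sup_{\kappa\in\mathcal K'}r(\hat\theta,\kappa)\ \le\ \inf_T\sup_{\kappa\in\mathcal K'}r(T,\kappa)+\epsilon_N. \tag{4.3}$$
*The infimum is over all estimators based on the first $N-m$ records.*

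The competitors in (4.3) need not be equivariant, and they know $\mathcal K'$. The estimator $\hat\theta$ does not. In particular, $\mathcal K'$ may specify correct parametric models for the outcome and the weights, or assert that the design is noninformative. Any such invariant knowledge is worth at most $o(N)$ units and $o(1)$ in risk.

**Remark 4.1.** In Settings 1 and 2, for fixed $p$, the sequence $R_n(\kappa)$ is nonincreasing in $n$ and lies in $[0,2B]$. Hence $\sum_{n=m}^N(R_{n-m}-R_n)\le2Bm$. The loss of $m$ units is therefore negligible at all but a vanishing fraction of sample sizes. We retain it in (4.2) because optimal risks in proportional dimension can jump as $\alpha$ varies (Barbier et al., 2019).

### 4.2. When few weights are available

The proof of Theorem 4.1 uses no property of the pair $(O,L_\theta)$ beyond continuity in $\theta$, invariance and C1–C3. Different choices in (2.1) give two further results.

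**Corollary 4.1.** *Assume C1 and C3, and also C2 in Case P. Then (4.2) and (4.3) hold in each of the following situations, with $m=o(p)$ as in (4.1).*

*(i) The weights are deleted from the first $N-m$ records of Setting 1 or 2.*

*(ii) There are no weights, and $P(\delta=1\mid x,y)$ is unknown. The first $N-m$ records are $(\delta,\delta X,\delta Y)$. The last $m$ records are complete observations $(X,Y)$ from the population. Here the conditions are imposed with $O=(\delta,Y)$ and $L_\theta=\ell(\theta;X,Y)$.*

In both parts, $R_{N-m}$ is the risk of an oracle who has the unweighted records and knows their selection mechanism up to $G$. Part (ii) describes a nonprobability sample with nonignorable selection. A reference sample much smaller than the number of covariates replaces the oracle's knowledge.

### 4.3. Unknown covariance and unstable designs

Suppose that $\theta=(\theta_0,b)\in\Theta_0\times\mathbb R^p$ and that the loss depends on $(b,x)$ only through $b^\top x$. An estimator is *linearly equivariant* if replacing every $x$ by $Ax$ replaces $b$ by $A^{-\top}b$ and leaves $\theta_0$ unchanged, for every invertible $A$. This is required for each value of any auxiliary randomization. The unpenalized weighted likelihood estimator has this property whenever it is unique.

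**Corollary 4.2.** *Consider Case R in Setting 1 or 2, with a loss of the preceding form and $|\ell|\le1$. Assume C1 and $\int\delta w^2\kappa\,d\nu\le B^2$ for $\kappa\in\mathcal K\cup\{1\}$. Suppose that the covariate vector is $AX$, for an unknown invertible matrix $A$. There is a linearly equivariant estimator whose risk exceeds by at most $\epsilon_N$ that of any linearly equivariant estimator based on $N-m$ records. This holds for all $\kappa\in\mathcal K$ and all $A$.*

For Gaussian covariates and discrete records, stability can be removed if the oracle's covariates are slightly perturbed. Put $\tilde X=\rho X+\sqrt{1-\rho^2}\,X'$, where $X'$ is an independent standard normal vector.

**Corollary 4.3.** *Let $X\sim N(0,I_p)$, let $Y$ and $W$ be scalars with values in fixed finite sets, and put $\theta=E(XY)$. Fix $\rho\in(0,1)$, and consider Setting 1 or 2. Let $\tilde R_n$ be the smallest mean squared error for $\theta$ among orthogonally equivariant estimators that use $n$ records with $\tilde X$ in place of $X$. There are $m=o(N)$ and an estimator with*
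$$E\|\hat\theta-\theta\|^2\le\tilde R_{N-m}+o(1),$$
*uniformly over all conditional laws of $(Y,W)$ given $X$.*

The perturbation cannot be omitted.

**Theorem 4.2.** *Let $\alpha=8$, $X\sim N(0,I_p)$, $Y\in\{-1,1\}$ and $W\in\{1,2\}$. Consider Case R in Setting 1, with squared loss and $\Theta$ the unit ball. For every $m=o(N)$ and every sequence of estimators $T$,*
$$\liminf_{N\to\infty}\ \sup_\kappa\ \{r(T,\kappa)-R_{N-m}(\kappa)\}>0,$$
*where the supremum is over all conditional laws of $(Y,W)$ given $X$.*

## 5. Examples

**Example 1 (normal linear regression).** Let $X\sim N(0,I_p)$ and $Y\mid X\sim N(X^\top\theta,\sigma^2)$, where $\sigma>0$ is fixed and $\|\theta\|\le\gamma_0$. Let $W$ take values in a fixed finite set. The probabilities $P(W=w\mid x,y)$ may be arbitrary functions with a common Lipschitz constant. Use squared loss on the ball of radius $\gamma_0$. Conditions C1 and C3 hold by Appendix B. One estimator therefore satisfies (4.2) for all these informative designs.

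The bound is explicit at those designs for which $W$ is independent of $(X,Y)$. Let $\|\theta\|=\gamma>0$, and let $v(a)$ be the root in $(0,\gamma^2)$ of
$$\frac{v}{\gamma^2}+\frac{av}{\sigma^2+v}=1 .$$
Dicker (2016) proved that the minimax mean squared error over this sphere, from $n$ independent observations with $n/p\to a\in(0,\infty)$, tends to $v(a)$. Corollary 3.1, the law of large numbers for the sample size, and (4.2) give
$$E\|\hat\theta-\theta\|^2\longrightarrow v\{\alpha E(W^{-1})\}. \tag{5.1}$$

Compare this with the design whose weights all equal $E(W)$. It has the same $\bar\pi$, and hence the same bound in the fixed-dimensional theory. Its minimax risk over the sphere tends to $v\{\alpha/E(W)\}$. Since $v$ is strictly decreasing, this exceeds (5.1) whenever $W$ is not constant.

As $a\to\infty$, we have $v(a)\sim\sigma^2/a$. The ratio of the two risks thus tends to $E(W)E(W^{-1})$ as $\alpha\to\infty$. This is the design effect due to weighting of Kish (1965). The adaptive estimator avoids that factor here, and it remains efficient in the sense of (4.2) at every informative design in the class.

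**Example 2 (logistic regression with binary covariates).** Let $X$ be uniform on $\{-1,1\}^p$. Let $Y$ follow a logistic regression with $|\theta_j|\le c/\sqrt p$. Let $W$ take finitely many values, with multinomial logistic probabilities having bounded coefficients on
$$y,\qquad \sum_j a_jx_j,\qquad \sum_{j<l}a_{jl}x_jx_l .$$
The numbers $|a_j|\le p^{-1/2}$ and $|a_{jl}|\le p^{-1}$ are arbitrary, so the design has order $p^2$ free parameters. Use the logistic loss on the ball of radius $c$.

Conditions C1–C3 hold in Case P. The estimator matches, in the sense of (4.2), an oracle who is given every $\theta_j$, $a_j$ and $a_{jl}$, up to a common relabelling of the covariates.

## 6. Conclusion

When the dimension is proportional to the sample size and C1–C3 hold, the analyst need not choose between the robustness of weighting and the efficiency of a correct selection model. A single estimator attains the equivariant oracle bound, up to a vanishing additive term and a vanishing fraction of the sample.

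The result has limits. It concerns Poisson sampling and overall risk, and gives no confidence interval for a single coefficient. The covariate law must have bounded $\chi^2$ divergence from the reference law, apart from the linear transformation in Corollary 4.2. The convergence in (3.3) may be slow. Finally, the estimator integrates over a large group, and we do not know how closely a polynomial-time method can approach the bound.

## Appendix A. Technical proofs

Write $\mathcal I(\cdot\,;\cdot)$ for mutual information. A variable $F$ is sub-Gaussian with variance proxy $s^2$ if $Ee^{t(F-EF)}\le e^{s^2t^2/2}$ for all real $t$. We use three known facts.

**(F1)** Suppose that, for each fixed $u'$, the variable $F(U,u')$ has mean $a$ and variance proxy $s^2$. Then, for any joint law of $(U,U')$,
$$EF(U,U')\le a+\{2s^2\mathcal I(U;U')\}^{1/2}.$$
This follows from the variational formula for relative entropy (Russo and Zou, 2016; Xu and Raginsky, 2017).

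**(F2)** Give $SO(d)$, $d\ge3$, the Riemannian metric induced by the Frobenius norm. Under Haar measure, a function with Lipschitz constant $l$ is sub-Gaussian with variance proxy $4l^2/(d-2)$ (Meckes, 2019, Chapter 5).

**(F3)** Let the permutations of a finite set $S$ act orthogonally on a Hilbert space, and let $P_S$ be the projection onto the invariant vectors. Then
$$\|u-P_Su\|^2\le\frac1{4|S|}\sum_{j,l\in S,\ j\ne l}\|u-u^{(jl)}\|^2,$$
where $(jl)$ is a transposition and the sum is over ordered pairs. This is the spectral gap of random transpositions (Diaconis and Shahshahani, 1981).

The following lemma is the main step.

**Lemma A.1.** *Fix $D$, $B$, $C$ and $\tau>0$. There is $k$ such that the following holds for all sufficiently large $p$. Let $f\in\mathcal V_D$ satisfy $\|f\|\le B$ and, in Case P, $\max_j\mathrm{Inf}_j(f)\le B^2/p$. Then there is a subgroup $H$ of type $k$ such that*
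$$E\big\|E(f^h\mid U)-f_H\big\|^2\le\tau^2 \tag{A.1}$$
*whenever $h$ has Haar law on $H$ and $U$ is a random element with $\mathcal I(h;U)\le Cp$.*

In both cases write $\hat f=E(f^h\mid U)$. Note that $\hat f\in\mathcal V_D$ and $(\hat f)_H=f_H$.

**Proof of Lemma A.1 in Case R.** Let
$$\Gamma=\int\nabla_xf\,(\nabla_xf)^\top d\nu .$$
The Hermite expansion gives $\operatorname{tr}\Gamma\le D\|f\|^2\le DB^2$. Let $S$ be spanned by $k$ leading eigenvectors of $\Gamma$. On $S^\perp$, the operator norm of $\Gamma$ is at most $DB^2/k$. Let $H\cong SO(p-k)$ fix $S$ pointwise.

Define $F(h,h')=\langle f^h,f^{h'}\rangle$ for $h,h'\in H$. For fixed $h'$, its Haar mean in $h$ is $\|f_H\|^2$. We bound its Lipschitz constant in $h$.

Put $u=f^h$ and $u'=f^{h'}$. Let $A$ be an antisymmetric matrix that vanishes on $S$. Gaussian integration by parts gives
$$\frac{d}{dt}F(he^{tA},h')\Big|_{t=0}=\int u'\,(\nabla u)^\top Ax\,d\nu=\int(\nabla u)^\top A\,\nabla u'\,d\nu .$$
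The term containing the Hessian of $u$ vanishes because $A$ is antisymmetric. The columns of $hA$ lie in $S^\perp$, so
$$\int\|A^\top\nabla u\|^2d\nu=\operatorname{tr}(A^\top h^\top\Gamma hA)\le\frac{DB^2}{k}\|A\|_F^2 .$$
Also $\int\|\nabla u'\|^2d\nu\le DB^2$. By the Cauchy–Schwarz inequality, $F(\cdot,h')$ has Lipschitz constant at most $DB^2/\sqrt k$.

Now let $h$ and $h'$ be conditionally independent and identically distributed given $U$. Then $E\|\hat f\|^2=EF(h,h')$, and data processing gives $\mathcal I(h;h')\le Cp$. Facts (F1) and (F2) imply, for $p\ge2k+4$,
$$E\|\hat f-f_H\|^2=EF(h,h')-\|f_H\|^2\le DB^2\left\{\frac{8Cp}{k(p-k-2)}\right\}^{1/2}\le4DB^2\sqrt{C/k}.$$
Choose $k$ so that the last expression is at most $\tau^2$. ∎

**Proof of Lemma A.1 in Case P.** Let $e_0=1,e_1,\dots$ be the orthonormal polynomials of $\lambda$. If $\lambda$ has finite support, omit those that do not exist. For $u\in\mathcal V_D$, define the vector of functions
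$$\partial_ju=\Big(\int u\,e_a(x_j)\,\lambda(dx_j)\Big)_{1\le a\le D}.$$
Then $\|\partial_ju\|^2=\mathrm{Inf}_j(u)$. Put $d_j=\partial_jf$, so that $\|d_j\|\le B/\sqrt p$. With the convention $(hx)_{h(j)}=x_j$, we have $\partial_j(f^h)=(d_{h(j)})^h$.

*Step 1: choice of the partition.* For a block $S$, let $\bar d_S$ be the mean of $\{d_j:j\in S\}$. Let $s_S$ be the largest eigenvalue of the covariance operator of these vectors under the uniform law on $S$. We claim that, for each $\eta>0$, there is a partition into at most $k=k(B,\eta)$ blocks with
$$\sum_S|S|\,s_S\le\eta. \tag{A.2}$$

Start with one block. If (A.2) fails, take a leading unit eigenvector $u_S$ in each block. Split the block by grouping the numbers $\langle d_j,u_S\rangle$ into intervals of length $\{\eta/(2p)\}^{1/2}$. Each block produces at most $2+2B(2/\eta)^{1/2}$ pieces.

Consider the total within-block sum of squares $\sum_S\sum_{j\in S}\|d_j-\bar d_S\|^2$. Its components along the vectors $u_S$ total more than $\eta$ before the split, and at most $\eta/2$ afterwards. Its orthogonal components do not increase. The sum is initially at most $B^2$, so the procedure stops after at most $2B^2/\eta$ rounds. This proves the claim. Let $H$ be the subgroup for the final partition, and let $S(j)$ be the block containing $j$.

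*Step 2: an entropy bound.* Fix $J\subset\{1,\dots,p\}$. Let $\mathcal G_J$ be generated by $U$ and the restriction of $h$ to $J^c$. For $j\in J$, let $K_j$ be the Kullback–Leibler divergence of the conditional law of $h(j)$ given $\mathcal G_J$ from the uniform law on $S(j)$.

Given only its restriction to $J^c$, the permutation $h$ has Shannon entropy $\sum_S\log(|S\cap J|!)$. Conditioning also on $U$ lowers this by at most $\mathcal I(h;U)\le Cp$. Subadditivity of entropy and the inequality $b^a/a!\le e^b$ give
$$\sum_{j\in J}EK_j\le\sum_S\log\frac{|S|^{|S\cap J|}}{|S\cap J|!}+Cp\le(C+1)p. \tag{A.3}$$

Put $a_j^J=E(d_{h(j)}\mid\mathcal G_J)$. Let $q_j$ be the conditional density of $h(j)$ relative to the uniform law on $S=S(j)$. Then
$$a_j^J-\bar d_S=\frac1{|S|}\sum_{i\in S}q_j(i)(d_i-\bar d_S).$$
Fix $\Lambda>1$ and split this sum according to whether $q_j(i)\le\Lambda$.

The first part has squared norm at most $\Lambda s_S$, by the Cauchy–Schwarz inequality. The set $\{q_j>\Lambda\}$ has conditional probability at most $(K_j+1)/\log\Lambda$, because $q\log q\ge-1$. The second part therefore has squared norm at most $(4B^2/p)(K_j+1)/\log\Lambda$. By (A.2) and (A.3), for every $J$,
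$$\sum_{j\in J}E\|a_j^J-\bar d_{S(j)}\|^2\le\zeta:=2\Lambda\eta+\frac{8B^2(C+2)}{\log\Lambda}. \tag{A.4}$$

*Step 3: comparison of two coordinates.* The map $\Phi_J:u\mapsto E_J(u^h)$ is a linear contraction. It depends on $h$ only through its restriction to $J^c$, so it is $\mathcal G_J$-measurable. For $j,l\in J$, the tower property gives
$$E_J(\partial_j\hat f-\partial_l\hat f)=E\{\Phi_J(a_j^J-a_l^J)\mid U\}.$$
If $j$ and $l$ belong to the same block $S$, Jensen's inequality yields
$$E\|E_J(\partial_j\hat f-\partial_l\hat f)\|^2\le2E\|a_j^J-\bar d_S\|^2+2E\|a_l^J-\bar d_S\|^2. \tag{A.5}$$

Let $b_{jl}=E_{\{j,l\}}(\partial_j\hat f-\partial_l\hat f)$. Each term in its orthogonal product expansion involves at most $D-1$ coordinates, none equal to $j$ or $l$. A uniformly random set $J$ contains $j$ and $l$, and avoids those coordinates, with probability at least $2^{-D-1}$. Consequently,
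$$\|b_{jl}\|^2\le2^{D+1}\,2^{-p}\sum_{J\ni j,l}\|E_J(\partial_j\hat f-\partial_l\hat f)\|^2 .$$
Combining this with (A.4) and (A.5), we obtain
$$\sum_S\frac1{2|S|}\sum_{j,l\in S,\ j\ne l}E\|b_{jl}\|^2\le2^{D+2}\zeta. \tag{A.6}$$

*Step 4: conclusion.* Let $\hat f_{jl}$ be the sum of the terms of $\hat f$ that involve both $x_j$ and $x_l$. Separating the terms that involve one of these coordinates from those that involve both gives
$$\|\hat f-\hat f^{(jl)}\|^2\le2\|b_{jl}\|^2+4\|\hat f_{jl}\|^2 .$$
By convexity, $\mathrm{Inf}_j(\hat f)\le B^2/p$. Hence $\sum_{l\ne j}\|\hat f_{jl}\|^2\le DB^2/p$.

The projections $P_S$ in (F3) commute, and their product is averaging over $H$. Thus $\|\hat f-f_H\|^2\le\sum_S\|\hat f-P_S\hat f\|^2$. Fact (F3) and (A.6) now give
$$E\|\hat f-f_H\|^2\le2^{D+2}\zeta+kDB^2/p .$$
Choose $\Lambda$ large and then $\eta$ small, so that the first term is at most $\tau^2/2$. This fixes $k$. The second term is at most $\tau^2/2$ for large $p$. ∎

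**Proof of Theorem 3.1.** Choose $D$ with $\omega(D)\le\tau$. Put $C=2(\alpha+1)\log B$, and take $k$ from Lemma A.1.

We first construct the list. Subgroups of type $k$ form one conjugacy class in Case R, and at most $(p+1)^k$ classes in Case P. Choose a representative $H$ of each class.

The $H$-invariant elements of $\mathcal V_D$ form a space whose dimension is at most some $d_0$ independent of $p$. In Case R, the invariant polynomials are polynomials in $k$ linear forms and $\|x\|^2$. In Case P, the orbit of a product basis element is determined by a multiset of at most $D$ pairs, each consisting of a block and a degree.

For each representative $H$, choose a maximal subset of $\{\kappa_H:\kappa\in\mathcal K\}$ whose images under $\Pi_D$ are $\tau$-separated. It has at most $(1+2B/\tau)^{d_0}$ elements. For each chosen element $\kappa_H^*$, put $(1-\tau)\kappa_H^*+\tau$ on the list. The list has at most $p^c$ elements, for a constant $c$.

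Fix $\kappa\in\mathcal K$, put $f=\Pi_D\kappa$, and take $H$ from Lemma A.1. The lemma applies because $\Pi_D$ increases neither norms nor influences. Replacing $\kappa$ by $\kappa^g$ leaves $Q_\kappa$ unchanged and allows $H$ to be replaced by $g^{-1}Hg$. We may therefore assume that $H$ is a chosen representative.

Averaging over $H$ is a contraction that commutes with $\Pi_D$. Hence some chosen $\kappa_H^*$ satisfies
$$\|f_H-\Pi_D\kappa_H^*\|\le\tau,\qquad\|\Pi_D\kappa_H^*-\kappa_H^*\|\le\tau .$$
Let $\kappa'=(1-\tau)\kappa_H^*+\tau$. Then $\kappa'\ge\tau$ and $\|\kappa'-\kappa_H^*\|=\tau\|\kappa_H^*-1\|\le B\tau$.

Draw $h$ from Haar measure on $H$, and then draw pairs $(X_i,O_i)$ independently from $\kappa^h$. Let $U_n$ consist of the first $n\le N$ pairs. For large $p$,
$$\mathcal I(h;U_n)\le n\int\kappa\log\kappa\,d\nu\le n\log\|\kappa\|^2\le Cp .$$
The predictive density of the next pair is $\psi_n=E(\kappa^h\mid U_n)$. It is within $\tau$ of $E(f^h\mid U_n)$ in $L^2$. Lemma A.1 and the triangle inequality give
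$$\big(E\|\psi_n-\kappa'\|^2\big)^{1/2}\le(B+4)\tau .$$

Kullback–Leibler divergence is at most $\chi^2$ divergence, and $\kappa'\ge\tau$. By the chain rule,
$$\mathrm{KL}\Big(\int_HP_{\kappa^h}^N\,dh\ \Big\|\ P_{\kappa'}^N\Big)\le\sum_{n=0}^{N-1}\frac{E\|\psi_n-\kappa'\|^2}{\tau}\le(B+4)^2\tau N .$$
Finally, apply one independent Haar element of $G$ to all covariate vectors. This sends the two laws on the left to $Q_\kappa$ and $Q_{\kappa'}$. Data processing proves (3.2). ∎

**Proof of Lemma 3.1 and Corollary 3.1.** Given $T$, define $T^\sharp(Z)=gT(g^{-1}Z)$, where $g$ is an independent Haar element. This estimator is equivariant. If $(X,O)$ has density $\kappa$, then $(g^{-1}X,O)$ has density $\kappa^g$. Invariance of the loss gives
$$r(T^\sharp,\kappa)=\int_Gr(T,\kappa^g)\,dg. \tag{A.7}$$
An equivariant estimator has constant risk on the orbit, and a supremum is at least an average. These observations prove both equalities in the lemma.

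For the corollary, the conditional law of $W$ given $(X,Y,\delta=1)$ depends only on $Y$. It is therefore the same throughout the orbit, and the records without weights are sufficient for $g$. Their law is that of sampling with probability $\pi(y)$. The population risk is unchanged. ∎

**Lemma A.2.** *Let $Q$ and $\bar Q$ be two laws for $(Z_1,\dots,Z_N)$. For $N-m\le n<N$, let $Q_n$ and $\bar Q_n$ be their conditional laws for $Z_{n+1}$ given the preceding records. Suppose that $L_\theta$ is a function of $Z_{n+1}$, with $Q_nL_\theta^2\le B^2$ and $\bar Q_nL_\theta^2\le B^2$ for all $\theta$. Let $T_n$ minimize $\bar Q_nL_\theta$ to within $1/N$. Then every estimator $T$ based on the first $N-m$ records satisfies*
$$\frac1m\sum_{n=N-m}^{N-1}E_Q\{L_{T_n}(Z_{n+1})-L_T(Z_{n+1})\}\le4B\sqrt{\frac{\mathrm{KL}(Q\|\bar Q)}m}+\frac1N .$$

**Proof.** Let $\mathsf h_n^2=\int(\sqrt{dQ_n}-\sqrt{d\bar Q_n})^2$. By the Cauchy–Schwarz inequality, for every $\theta$,
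$$|Q_nL_\theta-\bar Q_nL_\theta|\le\mathsf h_n\big(2Q_nL_\theta^2+2\bar Q_nL_\theta^2\big)^{1/2}\le2B\,\mathsf h_n .$$
It follows that $Q_nL_{T_n}-Q_nL_T\le4B\,\mathsf h_n+1/N$. Moreover, $\mathsf h_n^2\le\mathrm{KL}(Q_n\|\bar Q_n)$, so the chain rule gives $\sum_nE_Q\mathsf h_n^2\le\mathrm{KL}(Q\|\bar Q)$. Average over $n$ and apply Jensen's inequality. ∎

**Proof of Theorem 4.1.** Apply Lemma A.2 to the laws of the records under $Q_\kappa$ and $\bar Q$. Their divergence is at most $N\Delta_N$, by data processing.

Each predictive law is induced by a mixture of members of $\mathcal K\cup\{1\}$. Hence C3 gives the required moment bounds. It also gives uniform integrability, so the criterion in Step 3 is continuous in $\theta$. A measurable approximate minimizer can thus be chosen from a countable dense subset of $\Theta$.

Under $Q_\kappa$, the next record is independent of the past given $g$. For any estimator $T'$ based on at most $n$ records,
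$$E_{Q_\kappa}L_{T'}(Z_{n+1})=\int_Gr(T',\kappa^g)\,dg+\inf_\theta E_\kappa L_\theta .$$
Lemma A.2 and (A.7) therefore give
$$r(\hat\theta,\kappa)\le\int_Gr(T,\kappa^g)\,dg+\epsilon_N$$
for every $T$ based on $N-m$ records. Taking the infimum proves the upper bound in (4.2). The lower bound holds because $\hat\theta$ is equivariant.

If $\kappa\in\mathcal K'$, its orbit lies in $\mathcal K'$. Thus $R_{N-m}(\kappa)$ is at most the minimax risk over $\mathcal K'$, which proves (4.3). ∎

**Proof of Corollary 4.1.** In both parts the records have the form (2.1), and each of the last $m$ determines $L_\theta$. Also, $m=o(N)$ implies $m=o(p)$. ∎

**Proof of Corollary 4.2.** Suppose first that at least $p$ covariate vectors are observed among the first $N-m$ records. Let $F$ have the first $p$ of them as columns. It is invertible almost surely. Multiply the covariate component of every record by $F^{-1}$, and call the results $Z_i'$. A linearly equivariant estimator based on $N-m$ records has the form $(\theta_0,F^{-\top}c)$, where $(\theta_0,c)$ is a function of $Z_1',\dots,Z_{N-m}'$.

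If fewer than $p$ vectors are observed, interpret $F^{-1}$ as zero. The same representation holds almost surely. Indeed, the observed vectors are linearly independent, and the general linear group acts transitively on such configurations. Their stabilizer contains all invertible matrices $I+uw^\top$ with $w$ orthogonal to them, which forces $b=0$.

The transformed records are unchanged by any invertible linear map of the covariates. Their law under $(\kappa,A)$ therefore equals their law under $Q_\kappa$. Its divergence from their law under $\bar Q$ is at most $N\Delta_N$.

Apply Lemma A.2 to these records, with action $(\theta_0,c)$. Its moment conditions hold because $|\ell|\le1$ and $O_{n+1}$ is independent of the past given the mixture component and $g$. Draw $n$ uniformly as before and return $(\theta_0,F^{-\top}c)$. This estimator is linearly equivariant and has the stated risk. ∎

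**Proof of Corollary 4.3.** Let $\mu$ be uniform on the $s$ possible values of $O$, and take $\mathcal E_D=L^2(\mu)$. Every density under consideration has $\|\kappa\|^2\le s$. Passing to $(\tilde X,O)$ multiplies its Hermite component of degree $d$ by $\rho^d$. Thus C1 holds with $\omega(D)=\sqrt s\,\rho^{D+1}$.

The least squares coefficient for $\tilde X$ is $\rho\theta$. It lies in the ball of radius $\max|y|$, and C3 holds for squared loss on that ball. Projection onto the ball preserves equivariance and does not increase the error. Generate the perturbed records, apply Theorem 4.1, and divide the resulting estimator by $\rho$. ∎

**Proof of Theorem 4.2.** Put $\beta=1/8$. For a unit vector $u$ and a measurable function $s:(0,\infty)\to\{-1,1\}$, let
$$E(Y\mid X)=\beta\operatorname{sign}(u^\top X),\qquad W=\frac{3+s(\|X\|)\operatorname{sign}(u^\top X)}2 .$$
The target is $\theta=\beta c_0u$, where $c_0$ is the mean absolute value of a standard normal variable. Note that $c_0^2>0.63$.

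In Setting 1 every weight is known, since $\delta=0$ implies $W=2$. Knowing $s$, the oracle recovers each $\operatorname{sign}(u^\top X_i)$. The estimator $\beta n^{-1}\sum_{i\le n}X_i\operatorname{sign}(u^\top X_i)$ is then equivariant and unbiased, with mean squared error at most $\beta^2p/n$. Projecting it onto $\Theta$ shows that $R_{N-m}\le\beta^2/8+o(1)$, uniformly in $(u,s)$.

Now let $u$ be uniform on the sphere. Divide $(0,\infty)$ into $N^3$ cells of equal probability for $\|X\|$, and let $s$ be an independent fair sign on each cell. With probability at least $1-1/N$, all $N$ radii lie in distinct cells. The joint law of $u$ and the data is therefore within total variation distance $1/N$ of the law in which the weights are independent, uniform on $\{1,2\}$, and independent of $u$ and all $(X_i,Y_i)$.

Under the latter law, $\mathcal I(u;\text{data})\le N\beta^2$. This is because each conditional law of $Y_i$ has $\chi^2$ divergence $\beta^2$ from a fair sign. Let $u'$ be a conditionally independent posterior draw. A fixed coordinate of $u$ has variance proxy $1/p$, so (F1) gives
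$$E\|E(u\mid\text{data})\|^2=E(u^\top u')\le\beta\sqrt{2N/p}\longrightarrow1/2 .$$
The Bayes risk is therefore at least $\beta^2c_0^2/2-o(1)$. The excess loss is bounded, so the same holds under the original law. Since $c_0^2/2>1/8$, the result follows. ∎

## Appendix B. Verification of the regularity conditions

**Gaussian covariates.** Suppose that the range of $O$ is a finite disjoint union of points and real lines. Let $\mu$ give equal mass to the components and be $N(0,s^2)$ on each line. Let $\mathcal E_D$ consist of the functions that are polynomials of degree at most $D$ on each component. The Hermite expansion gives
$$\|\kappa-\Pi_D\kappa\|^2\le\frac{\|\nabla_x\kappa\|^2+s^2\|\partial_y\kappa\|^2}{D+1}.$$
Thus C1 holds if $\kappa$ and its weak gradient are uniformly bounded in $L^2$.

In Example 1, write $\phi_s$ for the $N(0,s^2)$ density. On the line indexed by $w$, the density $\kappa$ is a constant multiple of
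$$\frac{\phi_\sigma(y-x^\top\theta)}{\phi_s(y)}\cdot\frac{P(W=w\mid x,y)}w .$$
If $s^2>\gamma_0^2+\sigma^2/2$, the first factor and its gradient are uniformly bounded in $L^2$. The second factor is bounded and Lipschitz. At the point $\delta=0$, the density is proportional to $P(\delta=0\mid x)$, which is also bounded and Lipschitz. This proves C1. Condition C3 follows from Gaussian fourth moments and the boundedness of the weights.

**Discrete covariates.** Suppose that $\lambda$ has $a\ge2$ support points, $X\sim\lambda^{\otimes p}$, and $O$ has $s$ possible values. Take $\mu$ uniform and $\mathcal E_D=L^2(\mu)$. Then $\kappa(x,o)=sP(O=o\mid x)$ and $\|\kappa\|^2\le s$. If $X^{(j)}$ is $X$ with coordinate $j$ resampled, then
$$\mathrm{Inf}_j(\kappa)=\frac s2\sum_oE\{P(O=o\mid X)-P(O=o\mid X^{(j)})\}^2 .$$

A product basis element of degree greater than $D$ involves more than $D/(a-1)$ coordinates. Under C2, it follows that
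$$\|\kappa-\Pi_D\kappa\|^2\le\frac{a-1}D\sum_j\mathrm{Inf}_j(\kappa)\le\frac{(a-1)B^2}D .$$
Hence C2 implies C1, after enlarging $B$ if necessary.

In Example 2, resampling one coordinate changes each linear or quadratic form by $O(1/p)$ in mean square. The probabilities of $O$ are Lipschitz functions of these forms, which proves C2. The logistic loss is at most $\log2+|\theta^\top x|$, which gives C3.
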